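# The Price of Assumption-Free Certification of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box audit cannot both accept all private mechanisms and reject all non-private ones. Existing remedies restrict the mechanism under audit, and a dishonest developer need not respect the restriction. This paper requires the auditor to be sound against every mechanism and lets the honest developer redesign theirs. We determine how many runs on a given pair of neighboring datasets are then needed.

Consider tasks with at most $2^b$ datasets and a bounded loss. Fix $0<\varepsilon<\varepsilon'$ and an additive allowance in risk. In the worst case over tasks solved by an $\varepsilon$-differentially private mechanism, certifying $(\varepsilon',\delta)$-privacy takes

$$\Theta\Big(\sqrt b\;\delta^{-1-\frac{\varepsilon}{2(\varepsilon'-\varepsilon)}}\Big)$$

runs, for small $\delta$ and $b$ at least polylogarithmic in $1/\delta$. For tasks solved with $(\varepsilon,\delta/2)$-privacy, the cost is larger by a factor $\delta^{-1/2}$, up to logarithms. If $\varepsilon'=\varepsilon$ and $b\gtrsim\delta^{-2}$, the cost is $\sqrt b\,e^{\Theta(1/\delta)}$. The lower bounds cover every redesign and every auditor. The optimal auditor reads an untrusted table of claimed output probabilities; without the table, the squares of these bounds suffice. We prove corresponding results for lower confidence bands on arbitrary trade-off functions. The redesigns are not claimed to be computationally efficient.

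## 1 Introduction

Differential privacy (DP) is increasingly claimed for systems that outsiders cannot inspect. A regulator may be able to do no more than run such a system on test datasets and record its outputs. These runs can refute a false claim. The regulator would also like them to confirm a true one.

Shi and Ma (2025) showed that this is impossible in general. Any test that accepts all private pairs of output distributions also accepts some pair with almost no privacy. They restored control of both errors under a monotone likelihood ratio (MLR) assumption, and asked which other reasonable assumptions would do so.

The MLR assumption is needed precisely when the privacy claim is false, so it constrains the party whom the auditor distrusts. An assumption on the honest developer is easier to justify, because that developer wants to pass the audit and can build the mechanism accordingly. This leads to a minimax question. If the developer may use any mechanism that is accurate enough, and the auditor must be sound with no assumptions, how many runs does certification take?

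**Main contributions.** The following statements concern tasks with at most $2^b$ datasets and a bounded loss. The privacy levels and the allowance in risk are fixed, and $\kappa=\varepsilon/(\varepsilon'-\varepsilon)$. The lower bounds are worst-case over tasks and require small $\delta$ and sufficiently large $b$.

- We show that certifying $(\varepsilon',\delta)$-DP for a task solvable with $\varepsilon$-DP costs $\sqrt b\,\delta^{-1-\kappa/2}$ runs, up to constants, when the auditor may read an untrusted table (Theorems 1 and 2). Doubling $\varepsilon$ gives $\sqrt b\,\delta^{-3/2}$. Raising it by ten percent gives $\sqrt b\,\delta^{-6}$.
- We show that tasks solvable with $(\varepsilon,\delta/2)$-DP are strictly more expensive. They cost $\sqrt b\,\delta^{-3/2-\kappa/2}$ runs, up to logarithmic factors (Theorems 1 and 2).
- We prove that with no slack in $\varepsilon$ the cost is exponential in $1/\delta$ (Theorem 3).
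- We give a lower confidence band for the trade-off function that needs no table and is valid for all distributions. After a redesign it comes within $\eta$ of the original mechanism's curve using $b\,e^{O(1/\eta)}$ runs. The exponential dependence on $1/\eta$ is necessary (Theorems 4 and 5).

### 1.1 Related work

Black-box auditors such as those of Askin et al. (2025) and Koskela (2026) look for evidence of leakage. Koskela's band needs no distributional assumption, but it is an upper band and so cannot confirm privacy. Shi, Wang and Ma (2026) replace MLR by the assumption that the Neyman–Pearson regions lie in a given class, and show that finite VC dimension characterizes testability in that framework. Their lower band relies on this assumption.

The closest earlier results are those of Gilbert and McMillan (2018). On an output alphabet of size $k$, they test approximate DP to fixed accuracy with $O(k)$ runs, or with $O(\sqrt k)$ runs given an untrusted description of the mechanism. These bounds are exponential in the output dimension and infinite for continuous outputs. We use their two access models, but minimize over all mechanisms that solve the task.

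Our upper bounds borrow several tools.

- The Poisson representation of a distribution is due to Li and El Gamal (2018). Liu, Chen, Özgür and Li (2024) select among its points with a power law in order to compress private mechanisms.
- Fixing shared randomness by a union bound is the argument of Newman (1991).
- Private mechanisms with little randomness are known for counting and linear queries (Canonne, Su and Vadhan, 2025; Ghentiyala, 2025; Ghentiyala et al., 2026).
- The weight $1/t$ in Appendix C is the embezzling profile of van Dam and Hayden (2003).
- Our test statistic is a reweighting of those used in identity testing (Valiant and Valiant, 2017; Daskalakis, Kamath and Wright, 2018).

Our lower bounds begin with a quantitative form of the collision argument of Shi and Ma. Their main step is a growth inequality for the atoms of any accurate private mechanism, which is related in spirit to packing arguments (Hardt and Talwar, 2010).

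## 2 Background and Problem Formulation

### 2.1 $f$-Differential Privacy

The trade-off function of two distributions is
$$T(P,Q)(x)=\inf\{\mathbb E_Q[1-\phi]:\mathbb E_P\phi\le x\},$$
where $\phi$ ranges over tests. We set it to zero for $x>1$. Write $A_D$ for the output law of a mechanism $A$ on dataset $D$. The mechanism is $f$-DP if $T(A_D,A_{D'})\ge f$ for all neighbors $D,D'$ (Dong, Roth and Su, 2022).

Let $H_\lambda(P,Q)=\sup_E\{P(E)-\lambda Q(E)\}$. A pair $(P,Q)$ is *$(\varepsilon,\delta)$-private* if $H_{e^\varepsilon}(P,Q)\le\delta$ and $H_{e^\varepsilon}(Q,P)\le\delta$. Equivalently, $T(P,Q)\ge f_{\varepsilon,\delta}$, where
$$f_{\varepsilon,\delta}(x)=\max\{0,\ 1-\delta-e^\varepsilon x,\ e^{-\varepsilon}(1-\delta-x)\}.$$

We measure approximation of curves by the shift $f_{[\eta]}(x)=(f(x+\eta)-\eta)_+$. Successive shifts add, and direct substitution gives
$$(f_{\varepsilon,\delta})_{[\eta]}=f_{\varepsilon,\,\delta+(1+e^\varepsilon)\eta}.\tag{1}$$

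### 2.2 Black-Box Certification

**Definition 1 (Task and substitute).** A *task of size $b\ge1$* consists of:

- a set of at most $2^b$ datasets with a symmetric neighbor relation;
- a standard Borel answer space $\mathcal Y$ and a measurable loss $\ell(D,y)\in[0,1]$;
- a reference mechanism $A$ with outputs in $\mathcal Y$.

A *$\tau$-substitute* is a real-valued mechanism $B$, together with a measurable map $\mathrm{ans}:\mathbb R\to\mathcal Y$, such that
$$\mathbb E_{O\sim B_D}\,\ell(D,\mathrm{ans}(O))\le\mathbb E_{Y\sim A_D}\,\ell(D,Y)+\tau\qquad\text{for every }D.$$

A real number can encode the answer along with any extra information meant to help the auditor. The whole output is audited. As an example of size, $d$ counting queries on $N$ people give $b\le d\log_2(N+1)$ once datasets with equal counts are identified.

**Definition 2 (Certification).** An auditor with $n$ runs receives $n$ independent draws from each of $P$ and $Q$, and accepts or rejects. It is *sound* for $(\varepsilon',\delta)$ if every pair that is not $(\varepsilon',\delta)$-private is accepted with probability at most $1/3$.

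A mechanism $B$ is *certifiable with $n$ runs* if, for all neighbors $D,D'$, some sound auditor with $n$ runs accepts $(B_D,B_{D'})$ with probability at least $2/3$.

Each audit concerns one pair, as in the point DP problem of Shi and Ma. The honest mechanism must pass whichever pair is chosen, so it is $(\varepsilon',\delta)$-DP in the full sense. The auditor may depend on $B$. This models a developer who supplies a table of claimed output probabilities, and soundness must hold even when the table is false. Repetition and majority vote reduce both errors to any $\alpha$, at a factor $O(\log(1/\alpha))$ in runs.

**Definition 3 (Certification cost).** The cost of a task is the least $n$ for which some $\tau$-substitute is certifiable with $n$ runs. Let $n_{\rm pure}(b,\delta)$ be the supremum of this cost over tasks of size $b$ whose reference mechanism is $\varepsilon$-DP. Define $n_{\rm approx}(b,\delta)$ in the same way for $(\varepsilon,\delta/2)$-DP reference mechanisms.

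Throughout, $0<\varepsilon\le\varepsilon'$ and $\tau\in(0,1)$ are fixed. The positive constants $c,C$ depend only on these parameters and may change from line to line.

## 3 An Optimal Certification Mechanism

Put $\lambda=e^{\varepsilon'}$. For each dataset, the developer supplies a finitely supported law $B_D$ and a tolerance $\sigma_D$. The tolerance is positive on the support of $B_D$ and zero elsewhere. The tables must remain private when every entry moves within its tolerance:
$$\sum_o\Big[(B_D+\sigma_D)(o)-\lambda\,(B_{D'}-\sigma_{D'})(o)\Big]_+\le0.7\,\delta.\tag{2}$$

> **Algorithm 1: Certification from an untrusted table**
>
> 1. **Input:** tables $(B_D,\sigma_D)$ and $(B_{D'},\sigma_{D'})$, and the black box. Reject unless (2) holds in both orders.
> 2. **Initialize:** set $s=\delta/(8(1+\lambda))$. Let $M\ge1$ be the least number such that, on the support of each table, $\sum_o(B(o)/\sigma(o))^2\le M$ and $\min_o\sigma(o)\ge s/M$. Set $n_0=\lceil C_0\sqrt M/s\rceil$, where $C_0$ is a large absolute constant.
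> 3. **For each of the two datasets:** draw $N\sim\mathrm{Poisson}(n_0)$ and reject if $N>2n_0$. Otherwise run the black box $N$ times, and let $N_o$ count the output $o$. Reject if an output is missing from the table, or if
> $$Z=\sum_o\frac{(N_o-n_0B(o))^2-N_o}{n_0^2\,\sigma(o)}>\frac s2.$$
> 4. **Accept** if no rejection occurred.

The cost of this procedure can be understood in three steps.

1. An output that is likely on one dataset must keep about a fraction $e^{-\varepsilon'j}$ of its probability on datasets $j$ steps away.
2. On a task that uses its full privacy budget, the number of outputs inherited from distance $j$ grows like $e^{\varepsilon j}$. Together they have mass about $e^{-(\varepsilon'-\varepsilon)j}$. This mass falls to $\delta$ only after the number of outputs has grown by a factor $\delta^{-\kappa}$.
3. A sound auditor must observe repetitions among these rare outputs. If $M$ outputs share mass $\delta$, this takes $\sqrt M/\delta$ runs.

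**Theorem 1.** *Let $\varepsilon'>\varepsilon$ and $\kappa=\varepsilon/(\varepsilon'-\varepsilon)$. Algorithm 1 is sound for every choice of tables. For all $b\ge1$ and $\delta\in(0,1)$, it yields*
$$n_{\rm pure}(b,\delta)\le C\sqrt b\,\delta^{-1-\kappa/2},\qquad n_{\rm approx}(b,\delta)\le C\sqrt b\,\delta^{-3/2-\kappa/2}.$$

The proof is in Appendix A. Neither bound depends on the answer space.

### 3.1 Fewer Runs Are Impossible for Every Design

Some redesign is unavoidable. For small $\delta$, Lemma 3 shows that a mechanism with atomless outputs, such as the Gaussian mechanism, is not certifiable with any finite number of runs. It also shows that randomized response on $d$ bits needs exponentially many runs as $d$ grows. The next theorem limits what any redesign can achieve.

**Theorem 2.** *Let $\varepsilon'>\varepsilon$ and $\delta\le c$.*

*(a) If $b\ge C\log^2(1/\delta)$, then $n_{\rm pure}(b,\delta)\ge c\sqrt b\,\delta^{-1-\kappa/2}$.*

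*(b) If $b\ge C\log^6(b/\delta)$, then $n_{\rm approx}(b,\delta)\ge c\sqrt b\,\delta^{-3/2-\kappa/2}\big/\log^5(b/\delta)$.*

The proof is in Appendix B. The exponents are the same for every fixed $\tau<1$, so even a large loss of accuracy does not improve them.

### 3.2 Exponential Cost without Slack in $\varepsilon$

The exponent $\kappa$ diverges as $\varepsilon'$ decreases to $\varepsilon$. At the endpoint, certification is still possible, but not at polynomial cost.

**Theorem 3.** *Let $\varepsilon'=\varepsilon$, $\delta\le c$ and $b\ge C\delta^{-2}$. Then*
$$\sqrt b\,e^{c/\delta}\le n_{\rm pure}(b,\delta)\le n_{\rm approx}(b,\delta)\le\sqrt b\,e^{C/\delta}.$$

The lower bound is proved in Appendix B and the upper bound in Appendix C.

## 4 Constructing Confidence Bands for the Trade-Off Function

We now remove the table and allow arbitrary trade-off functions. Let $\hat P,\hat Q$ be the empirical distributions of the two samples, without binning or smoothing. For $\alpha\in(0,1)$, define
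$$f^{\rm lower}=T(\hat P,\hat Q)_{[\Delta]},\qquad\Delta=\sqrt{\frac{\log(4/\alpha)}{2n}}.$$

**Theorem 4.** *(a) For every pair $(P,Q)$, with probability at least $1-\alpha$, $f^{\rm lower}\le T(P,Q)$.*

*(b) There is an absolute constant $C$ with the following property. For every task of size $b$ and every $\eta\in(0,1)$, there is an $\eta$-substitute $B$ such that, for each pair $D,D'$ and each $n\ge b\,e^{C/\eta}\log(4/\alpha)$, the band computed from $B_D$ and $B_{D'}$ satisfies*
$$f^{\rm lower}\ge T(A_D,A_{D'})_{[\eta]}$$
*with probability at least $1-\alpha$.*

*(c) Let $\varepsilon'>\varepsilon$ and $\alpha=1/3$. The auditor that accepts when $f^{\rm lower}\ge f_{\varepsilon',\delta}$ is sound and uses no table. It certifies the substitutes of Theorem 1 with $Cb\,\delta^{-2-\kappa}$ runs in the pure case and $Cb\,\delta^{-3-\kappa}$ runs in the approximate case.*

For atomless distributions the band is identically zero, in agreement with the impossibility theorem of Shi and Ma. Part (b) shows that every task nevertheless has a solution on which the band is informative. Its convergence is slow, and this cannot be avoided.

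**Theorem 5.** *Fix $\tau\in(0,1)$, and let $\eta\le c$ and $b\ge C\eta^{-2}$, with constants depending only on $\tau$. There is a task of size $b$ with the following property. Let $B$ be any $\tau$-substitute. Suppose that for each pair of neighbors there is a lower band with $n$ runs that*

- *has coverage at least $2/3$ for all pairs of distributions, and*
- *is at least $T(A_D,A_{D'})_{[\eta]}$ with probability at least $2/3$ under $(B_D,B_{D'})$.*

*Then $n\ge\sqrt b\,e^{c/\eta}$.*

Both theorems are proved in Appendix C. For large $n$ and $C\log^2n\le b\le\sqrt n$, they show that the best shift attainable for all tasks is of order $1/\log n$. Under MLR, a shift of order $n^{-1/2}$ suffices (Shi, Wang and Ma, 2026, Theorem 3.1).

## 5 Conclusions and Discussions

For every finite task with bounded loss, an honest developer can pass an audit that is sound against all mechanisms. The worst-case number of runs is polynomial in $1/\delta$ when the certified $\varepsilon'$ exceeds $\varepsilon$, with an exponent determined by their ratio. It is exponential when they are equal.

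Three questions remain. Our substitutes use the densities of the reference mechanism and a point set that may be exponentially large, so efficient constructions are of interest. The exact cost without a table lies between the bounds of Theorems 2 and 4(c). Finally, particular tasks may be much cheaper than the worst case, and we have not characterized them.

## Appendix A. Proof of Theorem 1

### A.1 The auditor

**Lemma 1.** *Algorithm 1 is sound and uses $O(\sqrt M/s)$ runs. If the tables satisfy (2) in both orders and give the true output laws, it accepts with probability at least $2/3$.*

*Proof.* Consider one table $(P_0,\sigma)$ with support $F$, and let $P$ be the true law. With sums over $F$, put
$$\chi=\sum_o\frac{(P(o)-P_0(o))^2}{\sigma(o)},\qquad\bar\chi=\max(\chi,s),\qquad V=\sum_o\frac{P(o)^2}{\sigma(o)^2}.$$
The definition of $M$ gives $V\le2M+2\chi M/s\le4M\bar\chi/s$. Hence $V/n_0^2\le4\bar\chi^2/C_0^2$.

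The event $N>2n_0$ has probability at most $1/n_0\le1/C_0$. Without this truncation, the counts $N_o$ are independent Poisson variables. If $X\sim\mathrm{Poisson}(\mu)$, then $(X-r)^2-X$ has mean $(\mu-r)^2$ and variance $2\mu^2+4\mu(\mu-r)^2$. Since $P(o)/\sigma(o)\le\sqrt V$, we obtain $\mathbb EZ=\chi$ and
$$\operatorname{Var}Z\le\frac{2V}{n_0^2}+\frac{4\sqrt V\chi}{n_0}\le\Big(\frac8{C_0^2}+\frac8{C_0}\Big)\bar\chi^2.$$

Take $C_0$ large. By Chebyshev's inequality, step 3 passes with probability at least $5/6$ when $P=P_0$, which proves the last claim. It passes with probability at most $1/3$ when $\chi>s$. It also passes with probability at most $e^{-n_0s}\le1/3$ when $P(F^c)>s$.

For soundness it remains to show that $(P,Q)$ is private whenever both laws satisfy $\chi\le s$ and put mass at most $s$ outside their tables. The inequality $|x|\le\sigma+x^2/\sigma$ gives, for every event $E$,
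$$P(E)\le\sum_{o\in E}(B_D+\sigma_D)(o)+2s,\qquad Q(E)\ge\sum_{o\in E}(B_{D'}-\sigma_{D'})(o)-s.$$
By (2), $P(E)-\lambda Q(E)\le0.7\delta+2s(1+\lambda)\le\delta$. The other order is symmetric. ∎

### A.2 A sampling lemma

Let $\nu=\sum_DA_D$ and $p_D=dA_D/d\nu$. For a function $h$ on $\mathcal Y\times(0,\infty)$, write $\langle h\rangle=\iint h\,d\nu\,dt$.

**Lemma 2.** *Let $\mathcal H$ be a finite family of integrable functions with values in $[0,2]$. Let $K>0$ and $\xi=\log(4|\mathcal H|)/K$. There are countably many points $(y_i,t_i)$ such that, for every $h\in\mathcal H$, the quantity $\hat h=K^{-1}\sum_ih(y_i,t_i)$ satisfies*
$$|\hat h-\langle h\rangle|\le2\sqrt{\langle h\rangle\xi}+\xi,$$
*and $\hat h=0$ whenever $\langle h\rangle=0$.*

*Proof.* Take a Poisson process with intensity $K\,\nu\otimes dt$. The variable $K\hat h$ has jumps at most $2$ and variance $v\le2K\langle h\rangle$. By Bernstein's inequality, it deviates from its mean by more than $\sqrt{2vx}+2x/3$ with probability at most $2e^{-x}$. Take $x=\log(4|\mathcal H|)$ and a union bound. The last claim holds almost surely. ∎

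For a function $w$ on $(0,\infty)$, write $w_D(y,t)=w(t/p_D(y))$, with the convention $w(\infty)=0$. A change of variables gives, for bounded $\varphi$ on $\mathcal Y$,
$$\langle\varphi\,w_D\rangle=\Big(\int w\Big)\,\mathbb E_{A_D}\varphi.\tag{3}$$

### A.3 The substitute

**Weights.** Put
$$a=\varepsilon'/\varepsilon=1+1/\kappa,\qquad\rho=\min(\varepsilon,1)/16,\qquad L=(30e^2\lambda/\delta)^\kappa.$$
For $0<t\le L$, let $\bar t=\max(t,1)$ and $u(t)=(\bar t/L)^{1/4}\le1$, and define
$$w(t)=c_0\,\bar t^{\,-a}e^{u(t)},\qquad w^\pm(t)=w(t)e^{\pm\rho u(t)},\qquad\psi(t)=\bar t^{\,-1/2}.$$
These functions are zero for $t>L$. Choose $c_0$ so that $\int w=1$; then $(a-1)/(ea)\le c_0\le1$.

The functions $w$ and $w^\pm$ are constant on $(0,1]$. They are nonincreasing, because their logarithmic slopes on $[1,L]$ are at most $-a+(1+\rho)/4<0$. In particular $w\le1$ and $w^+\le2$.

The factor $e^{u}$ leaves room for the tolerances, in the following sense:
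$$w^+(t)\le\lambda\,w^-(t')\qquad\text{if }t,t'\le L\text{ and }t'\le e^\varepsilon t.\tag{4}$$
By monotonicity it suffices to check this for $t'\ge t$. Then $r=\log(\bar t'/\bar t)$ lies in $[0,\varepsilon]$, and
$$\log\frac{w^+(t)}{w^-(t')}=ar+u(t)\big[1+\rho-(1-\rho)e^{r/4}\big]\le ar+u(t)\,\frac{\varepsilon-r}8\le a\varepsilon=\varepsilon'.$$

**Points.** For each ordered pair of neighbors, let $\underline p=\min(p_D,e^\varepsilon p_{D'})$ and
$$h_{D,D'}(y,t)=w^+(t/p_D(y))-w^+(t/\underline p(y))\ge0.$$
Then $\langle h_{D,D'}\rangle=(\int w^+)\,H_{e^\varepsilon}(A_D,A_{D'})$. This is zero in the pure case and at most $e^{1/16}\delta/2<0.54\delta$ in the approximate case. Also $\langle\psi_D\rangle\le2\sqrt L$.

Fix $\gamma\in(0,\tau/4)$ with $\tau/2+2\gamma\le\lambda(\tau/2-2\gamma)$. Apply Lemma 2 to all the functions $w_D$, $\ell(D,\cdot)w_D$, $\psi_D$ and $h_{D,D'}$. There are at most $4^{b+1}$ of them. Take $K=Cb$ in the pure case and $K=Cb/\delta$ in the approximate case. For large $C$, the first two kinds are within $\gamma$ of their integrals, and
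$$\hat\psi_D\le3\sqrt L,\qquad\hat h_{D,D'}\le0.6\delta.\tag{5}$$
Since $\psi\ge L^{-1/2}$ on $(0,L]$, at most $3KL$ points have $w_D>0$.

**Mechanism.** The output is an index $i$, with answer $y_i$, or a symbol $\bot$, with an arbitrary answer. Set
$$B_D(i)=\frac{1-\tau/2}K\,w_D(y_i,t_i),\qquad\sigma_D(i)=\frac{1-\tau/2}K\,(w_D-w_D^-)(y_i,t_i).$$
Give $\bot$ the remaining mass, which lies within $\gamma$ of $\tau/2$, and let $\sigma_D(\bot)=\gamma$. By (3), the risk exceeds that of $A$ by at most $\tau/2+2\gamma\le\tau$.

**Verification of (2).** The term for $\bot$ vanishes by the choice of $\gamma$. Since $2w-w^-\le w^+$, the term for a point $(y,t)$ is at most $K^{-1}$ times
$$h_{D,D'}(y,t)+\big[w^+(t/\underline p)-\lambda\,w^-(t/p_{D'})\big]_+.$$
We have $t/p_{D'}\le e^\varepsilon t/\underline p$. By (4), the bracket therefore vanishes unless $t/\underline p\le L<t/p_{D'}$. In that case $w_D(y,t)>0$ and $t/\underline p>Le^{-\varepsilon}$, so the bracket is at most $e^2\lambda L^{-a}$. The sum in (2) is thus at most
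$$0.6\delta+3e^2\lambda L^{1-a}=0.7\delta.$$

**Number of runs.** For an index $i$ in the support of $B_D$, write $u=u(t_i/p_D(y_i))$. Then $\sigma_D(i)/B_D(i)=1-e^{-\rho u}\ge\rho u/2$. Since $u^{-2}=\sqrt L\,\psi$, the bound (5) gives
$$\sum_o\big(B_D(o)/\sigma_D(o)\big)^2\le12KL/\rho^2+\gamma^{-2}.$$
Moreover $uw\ge c_0L^{-a}$ on $(0,L]$, so $\sigma_D(i)\ge cL^{-a}/K\ge c\delta/(KL)$. Hence $M\le CKL$. By Lemma 1, $B$ is certifiable with $C\sqrt{KL}/\delta\le C\sqrt K\,\delta^{-1-\kappa/2}$ runs. The two choices of $K$ give the two bounds. ∎

## Appendix B. Proofs of Theorem 2 and the Lower Bound in Theorem 3

In this appendix $\varepsilon'\ge\varepsilon$ and $\lambda=e^{\varepsilon'}$. We take $\delta$ small enough that $s_0=4\lambda^2\delta<1$. For an auditor with $n$ runs, put
$$m=\lceil2n^2s_0^2\rceil,\qquad\theta=\delta/m.\tag{6}$$

### B.1 Certification forces heavy atoms

**Lemma 3.** *If a sound auditor with $n$ runs accepts $(P,Q)$ with probability at least $2/3$, then $(P,Q)$ is $(\varepsilon',\delta)$-private and the set $E=\{o:P(\{o\})\le\theta\}$ satisfies $P(E)<s_0$.*

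*Proof.* Privacy follows from soundness. Suppose that $P(E)\ge s_0$. Draw $O_1,\dots,O_m$ independently from $P(\cdot\mid E)$, and let
$$P'=P-s_0P(\cdot\mid E)+s_0\,\hat P_m,$$
where $\hat P_m$ is their empirical distribution.

The set $G=\{O_1,\dots,O_m\}$ has $P(G)\le m\theta=\delta$, so $Q(G)\le(\lambda+1)\delta$. Therefore $P'(G)\ge s_0>\lambda Q(G)+\delta$. Every realization of $(P',Q)$ is non-private and is accepted with probability at most $1/3$.

A draw from $P'$ can be generated so that, with probability $s_0$, it returns $O_j$ for a uniform index $j$. Among $n$ draws, some index is used twice with probability at most $\binom n2s_0^2/m\le1/4$. Replacing each repeated use by a fresh draw from $P(\cdot\mid E)$ produces an exact sample from $P^n$. The average acceptance probability of $(P',Q)$ is thus at least $2/3-1/4>1/3$, a contradiction. ∎

Suppose that $B$ is certifiable with $n$ runs, that every dataset has a neighbor, and that $\mathcal Y$ is finite. Let $W_D$ be the law of the answer. Applying the map $\mathrm{ans}$ preserves privacy and can only increase the mass of an atom. Hence
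$$W\text{ is }(\varepsilon',\delta)\text{-DP},\qquad W_D\{\omega:W_D(\omega)\le\theta\}<s_0\quad\text{for every }D.\tag{7}$$
We use only (7) from now on.

### B.2 Accuracy forces light atoms

Write $|x-y|$ for Hamming distance on $\{0,1\}^d$, and put
$$q=\frac{1-\tau}6,\qquad r_0=\Big\lceil\frac d{1+e^\varepsilon}+\sqrt{d\log(1/q)}\Big\rceil.$$
Randomized response with parameter $\varepsilon$ flips each bit independently with probability $1/(1+e^\varepsilon)$. By Hoeffding's inequality, it flips more than $r_0$ bits with probability at most $q$.

**Lemma 4 (Growth).** *Let $\delta\le c$ and $d\ge C\log^2(1/\delta)$. Let $(W_x)_{x\in\{0,1\}^d}$ be laws on a finite set that satisfy (7) for single-bit changes. Suppose that each answer $\omega$ contains a string $y(\omega)\in\{0,1\}^d$. Suppose also that, for uniform $x$ and $\omega\sim W_x$,*
$$\mathbb P\big(|x-y(\omega)|\le r_0,\ W_x(\omega)\le\theta_0\big)\ge q/\lambda.\tag{8}$$
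*Then $\theta<\lambda^{-j}\theta_0$ for every integer $0\le j\le\sqrt d$ with*
$$\delta\sum_{i=0}^je^{(\varepsilon'-\varepsilon)i}\le c_*,\tag{9}$$
*where $c_*\in(0,1]$ depends only on $\varepsilon,\varepsilon',\tau$.*

*Proof.* Let $V_x(\omega)=W_x(\omega)\mathbf 1\{W_x(\omega)>\theta\}$. By (7), all neighbors $x,x'$ satisfy
$$\sum_\omega\big(V_x(\omega)-\lambda V_{x'}(\omega)\big)_+\le\delta+\lambda s_0=:\delta_1\le C\delta.$$
Define
$$\Phi_r(t)=2^{-d}\sum_x\ \sum_{\omega:\,|x-y(\omega)|\le r}\min(V_x(\omega),t).$$
This quantity is at most $1$ and is nondecreasing in $r$ and $t$.

Let $N=\lfloor\sqrt d\rfloor$, $R=r_0+2N$ and $g=(d-R)/R$. Then $g=e^{\varepsilon-O(1/\sqrt d)}$. For large $d$ we therefore have $g\ge e^{\varepsilon/2}$, $R<d/2$, and
$$(\lambda/g)^i\le Ce^{(\varepsilon'-\varepsilon)i}\qquad(0\le i\le N).\tag{10}$$

*Step 1: a recursion.* For all $x,x',\omega$,
$$\min(V_x(\omega),t)\le\lambda\min(V_{x'}(\omega),t/\lambda)+\big(V_x(\omega)-\lambda V_{x'}(\omega)\big)_+.$$
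For each $\omega$, sum this over the ordered neighbors $(x,x')$ with $|x-y(\omega)|\le r$ and $|x'-y(\omega)|=|x-y(\omega)|+1$. Each such $x$ occurs at least $d-r$ times, and each $x'$ occurs at most $r+1$ times. There are $d2^d$ ordered pairs of neighbors in total, so summing over $\omega$ gives
$$(d-r)\,\Phi_r(t)\le\lambda(r+1)\,\Phi_{r+1}(t/\lambda)+d\,\delta_1.$$
For $r<R$ it follows that
$$\Phi_r(t)\le\frac\lambda g\,\Phi_{r+1}(t/\lambda)+2\delta_1.\tag{11}$$

*Step 2: the recursion at $\theta$.* Every nonzero value of $V$ exceeds $\theta$, so $\Phi_{r+1}(\theta/\lambda)=\Phi_{r+1}(\theta)/\lambda$. Thus (11) gives $\Phi_r(\theta)\le\Phi_{r+1}(\theta)/g+2\delta_1$. Iterating from $r_0+N$ to $R$, and using $d\ge C\log^2(1/\delta)$,
$$\Phi_{r_0+N}(\theta)\le g^{-N}+\frac{2\delta_1}{1-1/g}\le C\delta.\tag{12}$$

*Step 3: the recursion from $\theta_0$.* By (7) and (8), $\Phi_{r_0}(\theta_0)\ge q/\lambda-s_0\ge q/(2\lambda)$. Suppose that $\lambda^{-j}\theta_0\le\theta$. Apply (11) $j$ times, and then use monotonicity, (10) and (12):
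$$\frac q{2\lambda}\le\Big(\frac\lambda g\Big)^j\Phi_{r_0+j}(\lambda^{-j}\theta_0)+2\delta_1\sum_{i<j}\Big(\frac\lambda g\Big)^i\le C\delta\sum_{i=0}^je^{(\varepsilon'-\varepsilon)i}.$$
This contradicts (9) when $c_*$ is small. ∎

We next construct two tasks that force (8) with a small $\theta_0$. In both, $d=\lfloor b/3\rfloor$, the loss is the indicator of an incorrect answer, and the reference mechanism errs with probability at most $3q$. A $\tau$-substitute is therefore correct with probability at least $1-\tau-3q=3q$ on every dataset.

### B.3 The pure task

A dataset is a pair $(x,U)$ with $x\in\{0,1\}^d$, $U\subseteq[d]$ and $|U|\le qd$. Neighbors differ only in one bit of $x$, or only in $U$. An answer $(y,i)\in\{0,1\}^d\times[d]$ is correct if $|x-y|\le r_0$ and $i\notin U$.

The reference mechanism applies randomized response to $x$ and chooses $i$ uniformly. It is $\varepsilon$-DP and errs with probability at most $2q$.

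Let $\theta_0=1/(qd)$ and fix $x$. At most $qd$ answers have $W_{x,\emptyset}$-mass above $\theta_0$. Let $U$ be the set of their second components, and let $G$ be the set of answers that are correct for $(x,U)$. Then $W_{x,U}(G)\ge3q$, so privacy gives
$$W_{x,\emptyset}(G)\ge(3q-\delta)/\lambda\ge2q/\lambda.\tag{13}$$
Every answer in $G$ has $W_{x,\emptyset}$-mass at most $\theta_0$. Hence the family $(W_{x,\emptyset})_x$ satisfies (8) with $\theta_0\le C/b$.

### B.4 The approximate task

Put
$$\Lambda=\lceil\log(d/\delta)\rceil,\qquad\varepsilon_0=\frac{\min(\varepsilon,1)}\Lambda,\qquad v=C_1\Lambda^3,\qquad k=\lfloor qd/v^2\rfloor.$$
Choose the integer $C_1\ge2$ so large that $\beta:=e^{-\varepsilon_0^2v/50}\le(\delta/d)^{10}$. The assumption on $b$ in Theorem 2(b) ensures that $k\ge1$.

A dataset is a triple $(x,z,U)$ with $x,z\in\{0,1\}^d$, $U\subseteq[d]$ and $|U|\le kv$. Neighbors differ only in one bit of $x$, only in at most $kv$ bits of $z$, or only in $U$. An answer is a triple $(y,S,\tilde z)$ with $y\in\{0,1\}^d$, $S\subseteq[d]$, $|S|=v$ and $\tilde z\in\{0,1\}^S$. It is correct if

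- $|x-y|\le r_0$,
- $S\cap U=\emptyset$, and
- $\tilde z$ agrees with $z_S$ in at least $(1/2+\varepsilon_0/10)v$ places.

**The reference mechanism.** It chooses $S$ uniformly. It applies randomized response with parameter $\varepsilon$ to $x$, and with parameter $\varepsilon_0$ to $z_S$.

A fixed set of at most $kv$ coordinates meets $S$ in at least $\Lambda$ places with probability at most $\binom v\Lambda(kv/d)^\Lambda\le q^\Lambda\le\delta/2$. The mechanism is therefore $(\varepsilon,\delta/2)$-DP.

Each bit of $\tilde z$ is right with probability at least $1/2+\varepsilon_0/5$. The three requirements thus fail with probabilities at most $q$, $kv^2/d\le q$ and $\beta\le q$, respectively.

**Light answers.** Let $\theta_0=2\delta v/k$. Fix $x$ and abbreviate $W_z=W_{x,z,\emptyset}$. Call an answer *heavy at $z$* if it is correct for $(x,z,\emptyset)$ and has $W_z$-mass above $\theta_0$. Call $z$ *crowded* if it has $k$ heavy answers with pairwise disjoint sets $S$.

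Suppose that $z$ is not crowded. Take a maximal family of heavy answers with disjoint sets, and let $U$ be the union of these sets. Then $|U|\le kv$, and no answer that is correct for $(x,z,U)$ is heavy. As in (13), these answers have total $W_z$-mass at least $2q/\lambda$.

**At most half of all $z$ are crowded.** For each crowded $z$, fix witnesses $\omega_1,\dots,\omega_k$ with disjoint sets $S_1,\dots,S_k$. Pair $z$ with each of the $2^{kv}$ strings $z'$ that agree with it outside $\bigcup_iS_i$. Every such pair satisfies $H_\lambda(W_z,W_{z'})\le\delta$.

Call $\omega_i$ *lost* if $W_{z'}(\omega_i)<\theta_0/(2\lambda)$. A lost answer contributes more than $\theta_0/2$ to $H_\lambda(W_z,W_{z'})$, so at most $2\delta/\theta_0=k/v$ answers are lost. The string $z$ can be recovered from $z'$ and the following information.

- The set of lost indices. There are at most $2^k$ possibilities.
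- For each lost index, the set $S_i$ and the string $z_{S_i}$. There are at most $d^v2^v$ possibilities.
- For each other index, the answer $\omega_i$ and the string $z_{S_i}$. Given $z'$, there are at most $2\lambda/\theta_0$ choices of $\omega_i$. Since $\omega_i$ is correct, Hoeffding's inequality leaves at most $\beta2^v$ choices of $z_{S_i}$.

As $1/\theta_0\le d/\delta$, we have $2\lambda\beta/\theta_0\le(4d)^{-2}$ for small $\delta$. At least $k/2$ indices are not lost. Counting the pairs $(z,z')$ gives
$$\#\{\text{crowded }z\}\cdot2^{kv}\le2^d\cdot2^k\cdot d^k\cdot(4d)^{-k}\cdot2^{kv}\le2^{d-1}\cdot2^{kv}.$$

This holds for every $x$. Averaging over $x$ and $z$, we find one $z$ for which the family $(W_{x,z,\emptyset})_x$ satisfies (8), with
$$\theta_0=2\delta v/k\le C\delta\Lambda^9/b.$$

### B.5 Completing the proofs

By Lemma 4 and (6), $m>\delta\lambda^j/\theta_0$ for each admissible $j$. Whenever $m\ge2$, (6) also gives $2n^2s_0^2\ge m/2$, that is, $n\ge c\sqrt m/\delta$.

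*Theorem 2.* Take the largest $j$ satisfying (9). Then $j\le C\log(1/\delta)\le\sqrt d$ and $e^{(\varepsilon'-\varepsilon)j}\ge c/\delta$. Since $\varepsilon'/(\varepsilon'-\varepsilon)=1+\kappa$, we get $\lambda^j\ge c\,\delta^{-1-\kappa}$. Therefore
$$m\ge c\,b\,\delta^{-\kappa}\quad\text{(pure task)},\qquad m\ge c\,b\,\delta^{-1-\kappa}\Lambda^{-9}\quad\text{(approximate task)}.$$
Both bounds exceed $2$ for small $\delta$, and parts (a) and (b) follow.

*Theorem 3, lower bound.* Use the pure task with $\varepsilon'=\varepsilon$. Now $j=\lfloor c_*/\delta\rfloor-1$ satisfies (9), and $j\le\sqrt d$ because $b\ge C\delta^{-2}$. Hence $m\ge c\,b\,\delta\,e^{\varepsilon j}$, which gives $n\ge\sqrt b\,e^{c/\delta}$ for small $\delta$. ∎

## Appendix C. Proofs of Theorems 4 and 5 and the Upper Bound in Theorem 3

**Lemma 5.** *For every task of size $b$ and every $\zeta\in(0,1)$, there is a $\zeta$-substitute $B$ with at most $b\,e^{C/\zeta}$ possible outputs on each dataset, where $C$ is absolute, such that for all $D,D'$ and all $\mu\ge0$,*
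$$H_\mu(B_D,B_{D'})\le H_\mu(A_D,A_{D'})+\zeta(1+\mu).\tag{14}$$
*Consequently $T(B_D,B_{D'})\ge T(A_D,A_{D'})_{[\zeta]}$.*

*Proof.* Use the notation of Appendix A.2. Let $\gamma=\zeta/4$ and $L=e^{1/\gamma}$, and define
$$w(t)=\frac{\mathbf 1\{t\le L\}}{(1+\log L)\max(t,1)}.$$
Then $\int w=1$ and $w(t)\le\gamma/t$. For $\mu\ge1$, we have $w(t)\le\mu w(t')$ whenever $t'\le\min(\mu t,L)$. With $\underline p=\min(p_D,\mu p_{D'})$, this gives
$$(w_D-\mu w_{D'})_+\le\big[w(t/p_D)-w(t/\underline p)\big]+w(t/\underline p)\,\mathbf 1\{t/\underline p>L/\mu\}.$$
Integrating,
$$\langle(w_D-\mu w_{D'})_+\rangle\le H_\mu(A_D,A_{D'})+\gamma\log\mu.$$

Apply Lemma 2 with $K=Cb/\gamma^3$ to the functions $w_D$, $\ell(D,\cdot)w_D$, $(w_D-\mu w_{D'})_+$ and $\mathbf 1\{w_D>0\}$. Here $\mu$ ranges over the grid $\{1,1+\gamma,1+2\gamma,\dots\}\cap[1,1/\gamma]$. The first three kinds are then within $\gamma$ of their integrals, and at most $2KL$ points have $w_D>0$.

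Set $B_D(i)=(1-\gamma)w_D(y_i,t_i)/K$, and give $\bot$ the remaining mass, which lies in $[0,2\gamma]$. The risk increases by at most $3\gamma$, and there are at most $2KL+1\le b\,e^{C/\zeta}$ outputs on each dataset. For $\mu$ on the grid,
$$H_\mu(B_D,B_{D'})\le H_\mu(A_D,A_{D'})+\gamma\log\mu+3\gamma.$$

The function $\mu\mapsto H_\mu$ is nonincreasing and $1$-Lipschitz. Rounding down to the grid therefore costs at most $\gamma$, which proves (14) for $1\le\mu\le1/\gamma$. The inequality is trivial for $\mu>1/\gamma$ and for $\mu=0$. For $0<\mu<1$ it follows from the identity $H_\mu(P,Q)=1-\mu+\mu H_{1/\mu}(Q,P)$.

The last claim follows from (14) and the Neyman–Pearson duality
$$T(P,Q)(x)=\sup_{\mu\ge0}\{1-\mu x-H_\mu(Q,P)\}.\qquad∎$$

**Proof of the upper bound in Theorem 3.** Here $\lambda=e^\varepsilon$. Apply Lemma 5 with $\zeta=\min\{\tau,\ \delta/(20(1+\lambda))\}$, and let $M_0=b\,e^{C/\zeta}$ bound the number of outputs on each dataset. The substitute is $(\varepsilon,0.55\delta)$-DP.

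On the support of $B_D$, set $\sigma_D=\zeta(B_D+1/M_0)$. These tolerances sum to at most $2\zeta$, so (2) holds. Algorithm 1 then has $M\le M_0/\zeta^2$, and Lemma 1 gives the bound. ∎

**Proof of Theorem 4.** (a) The statistic $dQ/d(P+Q)$ is a fixed real function of the output. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), its empirical distribution function in either sample deviates from the true one by more than $\Delta$ with probability at most $2e^{-2n\Delta^2}=\alpha/2$.

At each level $x$, an optimal test $\phi$ can be taken to be a mixture of threshold tests in this statistic. Outside the two exceptional events, it satisfies $\mathbb E_{\hat P}\phi\le x+\Delta$ and $\mathbb E_{\hat Q}[1-\phi]\le T(P,Q)(x)+\Delta$. Thus $T(\hat P,\hat Q)(x+\Delta)-\Delta\le T(P,Q)(x)$ for all $x$ simultaneously.

(b) Suppose that $P$ and $Q$ each have at most $M$ support points. By Cauchy–Schwarz, $\mathbb E\,d_{TV}(\hat P,P)\le\frac12\sqrt{M/n}$, and likewise for $Q$. By McDiarmid's inequality, both distances are at most $\frac12\sqrt{M/n}+\Delta$ with probability at least $1-\alpha$. The errors of every test then change by at most this amount, so
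$$f^{\rm lower}\ge T(P,Q)_{[\frac12\sqrt{M/n}+2\Delta]}.\tag{15}$$
Use Lemma 5 with $\zeta=\eta/2$. The stated sample size makes the shift in (15) at most $\eta/2$.

(c) Soundness follows from (a). By (2), the substitute of Appendix A.3 is $(\varepsilon',0.7\delta)$-DP, and it has at most $3KL+1$ outputs on each dataset. By (1) and (15), it is accepted with probability at least $2/3$ once $n\ge CKL/\delta^2$. Substituting the values of $K$ and $L$ gives the two bounds. ∎

**Proof of Theorem 5.** Take the pure task of Appendix B.3 with $\varepsilon=\varepsilon'=1$, and put $\delta=(1+e)\eta$. For each pair of neighbors, accept when the given band is at least $f_{1,\delta}$. Coverage makes this auditor sound. By (1), $T(A_D,A_{D'})_{[\eta]}\ge f_{1,\delta}$, so $B$ is certifiable with $n$ runs. The lower bound of Appendix B.5 for this task gives $n\ge\sqrt b\,e^{c/\eta}$. ∎
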